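# Moment Envelopes and Optimal Summaries for Quantized Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

The tightest error bound for a quantized attention output is known when a certificate retains the range, mean, and variance of the values. We determine what further statistics can achieve, for one output coordinate with independent interval errors and exact arithmetic. First, we give the exact envelope for any number $m$ of moments, with token-dependent score and value errors. It is a one-parameter maximum, attained by a law with at most $\lfloor m/2\rfloor+2$ atoms. Second, for value half-range $R$ and weight-distortion ratio $\kappa>1$, the largest excess of this envelope over the full-information bound is $\Theta(R\min\{1,\log\kappa/m\})$. The leading constant is $2/\pi$ when $1\ll\log\kappa\ll m$. Third, among all summaries that add $m$ weighted sums of fixed functions of the values to the mean, the smallest worst-case excess is
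$$\Theta\!\left(R\,\frac{\log(1+(\kappa-1)/\sqrt m)}{m\log(1+\kappa)}\right),$$
uniformly in $m$ and $\kappa$. An explicit summary, chosen for the given $\kappa$ and range, attains this order.

## 1 Introduction

Suppose a decoder has just evaluated an attention head on a quantized cache. It knows an error interval for each score and each value, and it must decide whether to keep the result or reload the original cache. While reading the tokens it can accumulate a few extra weighted sums. A runtime certificate turns those sums into a guaranteed error bound.

Anonymous (2027, Theorem 2) found the best such bound when the summary consists of a range, a mean, and a variance, and all scores share one error interval. No better bound follows from that information. It can nevertheless exceed the worst error of the cache at hand by an arbitrarily large factor. Three questions follow. What is the best bound from more moments? How quickly does its excess disappear? Would other statistics remove the excess faster?

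We answer all three for a single output coordinate, with errors that vary independently within their intervals. Let $R$ be the value half-range and $\kappa$ the ratio of the largest to the smallest possible softmax normalizer. A common score-error bound $\Delta$ gives $\kappa=e^{2\Delta}$. Our contributions are:

- **An exact envelope at every order.** Theorem 1 identifies the extremal laws for any number of moments. It allows token-dependent errors and treats keys and values jointly. The envelope of Anonymous (2027) is its two-moment, uniform-error case.
- **The sharp rate for moments.** Theorem 2 shows that $m$ moments leave a worst-case excess of order $R\min\{1,\log\kappa/m\}$, with constant $2/\pi$ when $1\ll\log\kappa\ll m$. Standard estimates give only $O(R\kappa/m)$.
- **The limit of all additive summaries.** Theorem 3 determines, up to absolute constants and for every $m$ and $\kappa$, the least worst-case excess achievable with $m$ accumulators fixed in advance.

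**Related work.** Calver (2026), Wei et al. (2026), and Gao et al. (2026) certify quantized attention through total variation. The last two supply token-dependent score intervals, which can serve as our input. Given all tokens, Rezazadeh & Gholami Davoodi (2026) compute the exact optimum over a score box by sorting. That optimum is our benchmark. For a common interval it is an expectile, with a classical representation through tail masses (DeRobertis & Hartigan, 1981; Wasserman & Kadane, 1992; see Bücker, 2026). Jakobsons & Vanduffel (2015) maximize it under a variance constraint.

Explicit stop-loss bounds are known for up to four moments (Jansen et al., 1986; Hürlimann, 2008), and semidefinite programs compute them at any order (Bertsimas & Popescu, 2002). Theorem 1 reduces our problem to one parameter using canonical representations and sign-change counting, both from Markov–Krein theory (Karlin & Studden, 1966).

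Laws on $[-1,1]$ with $m$ equal moments are $O(1/m)$ apart in Wasserstein distance (Kong & Valiant, 2017), and the expectile is $\kappa$-Lipschitz in that distance (Bellini et al., 2014). This gives the estimate that Theorem 2 improves. For bounded $\kappa$, the exponent $3/2$ in Theorem 3 is that of a classical Kolmogorov width (Gluskin, 1974; Kashin, 1977), and our construction uses the multilevel method from that literature. The new content of Theorem 3 is the tight joint dependence on $m$ and $\kappa$.

## 2 Problem Setup and Additive Summaries

Fix a query, a head, and an output coordinate. Let $p_i>0$ and $\widehat V_i$ be the reconstructed probabilities and values. The original output is
$$\frac{\sum_i p_ix_iV_i}{\sum_i p_ix_i},\qquad 0<l_i\le x_i\le u_i,\qquad |V_i-\widehat V_i|\le\eta_i, \tag{1}$$
where $l_i<u_i$ for some $i$. Its largest value uses $V_i=y_i:=\widehat V_i+\eta_i$. We map a known interval containing the $y_i$ affinely onto $[-1,1]$, so errors are measured in units of its half-length $R$. Define
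$$\kappa=\frac{\sum p_iu_i}{\sum p_il_i},\qquad c=\frac{\sum p_il_iy_i}{\sum p_il_i},\qquad \mu=\frac{\sum p_i(u_i-l_i)\delta_{y_i}}{\sum p_i(u_i-l_i)}.$$
We assume $|c|<1$, since otherwise all $y_i$ coincide. A *law* means a finitely supported probability measure on $[-1,1]$. We write $L=\log\kappa$.

**From intervals to a scalar root.** The output is at most $z$ for every admissible error exactly when $\max_x\sum p_ix_i(y_i-z)\le0$. After division by $\sum p_il_i$, this reads
$$\Phi_\mu(z):=c-z+(\kappa-1)\int(y-z)_+\,d\mu(y)\le0 .$$
The function $\Phi_\mu$ is convex with slopes in $[-\kappa,-1]$. Its unique root $\mathcal E(\mu)\in[c,1]$ is the maximum of (1). Since $\int(y-z)_+d\mu=\max_{0\le\rho\le\mu}\int(y-z)\,d\rho$,
$$\mathcal E(\mu)=\max_{0\le t\le1}\frac{c+(\kappa-1)T_\mu(t)}{1+(\kappa-1)t},\qquad T_\mu(t)=\max_{\substack{0\le\rho\le\mu\\ \rho([-1,1])=t}}\int y\,d\rho. \tag{2}$$

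Every triple $(\kappa,c,\mu)$ comes from an instance of (1). To see this, choose a law $p$ with mean $c$ whose support contains that of $\mu$, and set $l_i=1$ and $u_i=1+(\kappa-1)\mu_i/p_i$. If $c$ is the mean of $\mu$, we may take $p=\mu$. This gives the *uniform model* $x_i\in[1,\kappa]$ of Anonymous (2027).

**Summaries and their gaps.** Let $\mathcal V$ be a finite-dimensional space of real functions on $[-1,1]$ containing $1$ and $y$. Its *additive summary* consists of $\kappa$, $c$, and the integrals $\int\phi\,d\mu$ for $\phi\in\mathcal V$. The best bound from this summary is the supremum of $\mathcal E$ over compatible laws. Its largest excess over the full-information bound is the *gap*
$$G(\mathcal V,\kappa)=\sup\Big\{\mathcal E(\mu)-\mathcal E(\nu):\ |c|<1,\ \int\phi\,d\mu=\int\phi\,d\nu\ \text{ for all }\phi\in\mathcal V\Big\}.$$
Let $G^\circ\le G$ be the same supremum in the uniform model, where $c$ is the common mean.

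If every hinge $(y-z)_+$ is uniformly within $\delta$ of $\mathcal V$, then $|\Phi_\mu-\Phi_\nu|\le2(\kappa-1)\delta$. Hence
$$G(\mathcal V,\kappa)\le2(\kappa-1)\delta. \tag{3}$$
Constants in $\lesssim$ and $\asymp$ are absolute unless stated otherwise.

## 3 An Exact Envelope at Every Order

Fix a moment vector $s=(\int y^j\,d\mu)_{j=1}^m$. Let $\mathcal M$ be the set of laws with these moments, and put $B_m=\sup_{\mathcal M}\mathcal E$.

**Canonical laws.** The *index* of a law counts each interior atom twice and each atom at $\pm1$ once. We use two facts from Karlin & Studden (1966, Chapter II, §§2–3), whose index is half of ours.

- **(F1)** The vector $s$ is on the boundary of the set of moment vectors if and only if some law in $\mathcal M$ has index at most $m$. That law is then the only member of $\mathcal M$.
- **(F2)** If $s$ is interior, each $\xi\in(-1,1)$ is an atom of exactly one law $\sigma_\xi\in\mathcal M$ of index at most $m+2$. Exactly one law $\sigma_1\in\mathcal M$ of index $m+1$ has an atom at $1$.

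The laws $\sigma_\xi$ are Gauss-type quadrature rules with a prescribed node. On the boundary, the moments already determine $\mathcal E(\mu)$. In the interior, put
$$t(\xi)=\sigma_\xi([\xi,1]),\qquad S(\xi)=\int_{[\xi,1]}y\,d\sigma_\xi .$$

**Theorem 1 (Output envelope for $m$ moments).** *Let $m\ge1$, $\kappa>1$, $|c|<1$, and let $s$ be interior. Then*
$$B_m=\max_{-1<\xi\le1}\ \frac{c+(\kappa-1)S(\xi)}{1+(\kappa-1)t(\xi)}. \tag{4}$$
*The supremum defining $B_m$ is attained by some $\sigma_\xi$, which has at most $\lfloor m/2\rfloor+2$ atoms.*

The key step is that a canonical law maximizes $T_\mu(t)$ over $\mathcal M$ whenever $t$ is the total mass of its top few atoms. As $\xi$ varies, these masses cover every $t$ that can be optimal in (2). Appendix A contains the proof.

**Recovering the two-moment bound.** Use the interval $[-a,b]$, with $c=s_1=0$ and $0<s_2=w<ab$. Then $t=t(\xi)$ ranges over $[w/(b^2+w),1]$. We have $S=\sqrt{wt(1-t)}$ for $t\le a^2/(a^2+w)$, and $S=a(1-t)$ beyond that point. Maximizing (4) clips $1/(\kappa+1)$ to $[w/(b^2+w),\,a^2/(a^2+w)]$. This is the rule of Anonymous (2027, Theorem 2).

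**An unbounded gain over two moments.** In the uniform model with $\kappa=e^{2\Delta}$, put mass $1/2$ at each of $\pm r$, where $0<r\le\kappa^{-1/2}$. Then $B_2=r\sinh\Delta$. This law has index four, so (F1) gives $B_4=\mathcal E(\mu)=r\tanh\Delta$. Two more moments improve the bound by the factor $\cosh\Delta$.

## 4 Moment information and its sharp rate

Write $G_m$ and $G_m^\circ$ for the gaps of the polynomials of degree at most $m$. Thus $G_m$ is the supremum of $B_m-\mathcal E(\mu)$ over all caches with ratio $\kappa$.

**Theorem 2 (Sharp moment gap).** *For all $m\ge1$ and $\kappa>1$,*
$$G_m^\circ\asymp G_m\asymp\min\Big\{1,\frac{\log\kappa}{m}\Big\}. \tag{5}$$
*If $\kappa\to\infty$ and $\log\kappa/m\to0$, both gaps equal*
$$\Big(\frac2\pi+o(1)\Big)\frac{\log\kappa}{m}. \tag{6}$$

In the uniform model and the original units, (6) is $(4/\pi+o(1))R\Delta/m$. The number of moments needed for a small fixed excess therefore grows linearly in the score error $\Delta$. Estimate (3) would require exponentially many.

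Estimate (3) is wasteful because a hinge needs high accuracy on only one side of its kink. Our upper bound smooths the hinge with a kernel that is exponentially small on a half-line. A potential-theoretic estimate shows that no polynomial makes this transition asymptotically faster. Appendices B and C give the details.

## 5 Optimal additive summaries

We now allow arbitrary features. They may depend on $m$ and $\kappa$, but not otherwise on the normalized cache or on the error budget.

**Theorem 3 (Additive-summary optimum).** *Let $m\ge1$ and $\kappa>1$. Let $\mathcal V$ range over spaces spanned by $1$, $y$, and $m$ further real functions on $[-1,1]$. Then*
$$\inf_{\mathcal V}G^\circ(\mathcal V,\kappa)\asymp\inf_{\mathcal V}G(\mathcal V,\kappa)\asymp\gamma(m,\kappa):=\frac{\log(1+(\kappa-1)/\sqrt m)}{m\log(1+\kappa)} .$$
*Explicit continuous piecewise linear features attain this order.*

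The formula has four regimes.

| Distortion ratio | Order of the optimal gap |
|---|---|
| $1<\kappa\le2$ | $(\kappa-1)\,m^{-3/2}$ |
| $2\le\kappa\le\sqrt m$ | $\kappa\,m^{-3/2}/\log\kappa$ |
| $\max\{2,\sqrt m\}\le\kappa\le m$ | $\log(1+\kappa/\sqrt m)/(m\log\kappa)$ |
| $\kappa\ge\max\{2,m\}$ | $1/m$ |

Equally spaced hinges are optimal in order in the last regime. For fixed $\kappa$, moments lose a factor of order $\sqrt m$.

Both halves of the proof concern low-rank matrices that approximate the identity, with a tolerance $\kappa$ times smaller below the diagonal than above it. Gauss sums and a diagonal rescaling construct such matrices. A determinant inequality limits how accurate they can be (Appendix D).

## 6 From summary gaps to certified attention

Compute the envelope once for $\widehat V_i+\eta_i$ and once for $-\widehat V_i+\eta_i$. Call the results $B^+$ and $B^-$ in the original units. The output (1) lies in $[-B^-,B^+]$, so a returned number $o$ is certified at budget $\varepsilon$ when
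$$\max\{B^+-o,\ B^-+o\}\le\varepsilon .$$
No separate value-error term is added, because each envelope maximizes over key and value errors together.

The gap also says when this test must succeed. Let $R$ be the larger of the two half-ranges. The test accepts whenever the worst error of $o$ over (1) is at most $\varepsilon-R\,G(\mathcal V,\kappa)$. Applying it to every coordinate certifies the maximum norm.

## 7 Discussion and Conclusion

The range, mean, and variance envelope is the second member of an exact hierarchy whose worst-case excess is of order $\min\{1,\log\kappa/m\}$. Other features can do better, and Theorem 3 determines by how much.

**Scope and limitations.** Optimality refers to the independent intervals in (1); coupled errors may permit smaller bounds. The gaps are worst cases over caches of any length with arbitrary real values in the stated range. A short cache or a small value alphabet can be easier. Theorem 3 does not cover adaptive or nonlinear summaries, and a procedure that stores and sorts all tokens has no gap. The constant $2/\pi$ is proved only in the regime of (6). We assume exact accumulators, count their number rather than their evaluation cost, and report no experiments.

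## References

N. Alon. Perturbed identity matrices have high rank: proof and applications. *Combinatorics, Probability and Computing*, 18, 2009.

Anonymous. Information limits and output geometry for quantized attention. Submission to ICLR, 2027.

F. Bellini, B. Klar, A. Müller, and E. Rosazza Gianin. Generalized quantiles as risk measures. *Insurance: Mathematics and Economics*, 54, 2014.

D. Bertsimas and I. Popescu. On the relation between option and stock prices: a convex optimization approach. *Operations Research*, 50, 2002.

M. Bücker. Sharp bounds for a mean under bounded response-probability ratios. arXiv:2612.08073, 2026.

D. Calver. Runtime-certified bounded-error quantized attention. arXiv:2605.20868, 2026.

L. DeRobertis and J. A. Hartigan. Bayesian inference using intervals of measures. *Annals of Statistics*, 9, 1981.

R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

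DLMF. *NIST Digital Library of Mathematical Functions*, Chapters 13 and 33.

Y. Gao, J. Zhang, H. Chen, Y. Bai, H. Wu, Y. Yan, and X. Hu. Loose bounds move bytes: certifying quantized KV cache reads. arXiv:2612.31856, 2026.

E. D. Gluskin. On a problem concerning diameters. *Soviet Mathematics Doklady*, 15, 1974.

W. Hürlimann. Extremal moment methods and stochastic orders. *Boletín de la Asociación Matemática Venezolana*, 15, 2008.

E. Jakobsons and S. Vanduffel. Dependence uncertainty bounds for the expectile of a portfolio. *Risks*, 3, 2015.

K. Jansen, J. Haezendonck, and M. J. Goovaerts. Upper bounds on stop-loss premiums in case of known moments up to the fourth order. *Insurance: Mathematics and Economics*, 5, 1986.

S. Karlin and W. J. Studden. *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

B. S. Kashin. Diameters of some finite-dimensional sets and classes of smooth functions. *Mathematics of the USSR-Izvestiya*, 11, 1977.

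W. Kong and G. Valiant. Spectrum estimation from samples. *Annals of Statistics*, 45, 2017.

N. Rezazadeh and A. Gholami Davoodi. Vertex-Softmax: tight transformer verification via exact softmax optimization. arXiv:2605.10974, 2026.

L. Wasserman and J. B. Kadane. Computing bounds on expectations. *Journal of the American Statistical Association*, 87, 1992.

F. Wei, L. Liu, Z. Wang, and C. Wang. WitCert: sound runtime risk observability and gating for KV-cache quantization. arXiv:2607.28699, 2026.

W. K. Wootters and B. D. Fields. Optimal state-determination by mutually unbiased measurements. *Annals of Physics*, 191, 1989.

## A The moment envelope: complete proof

**Lemma 4 (Tail domination).** *Let $\mu,\sigma\in\mathcal M$, where $\sigma$ has index at most $m+2$. Let $x<x'$ be consecutive atoms of $\sigma$, and let $t=\sigma([x',1])$. Then $T_\mu(t)\le\int_{[x',1]}y\,d\sigma$.*

*Proof.* Put $H(z)=\int(y-z)_+\,d(\mu-\sigma)(y)$. Equal means give $H(z)=\int(z-y)_+\,d(\mu-\sigma)(y)$ as well. Hence $H(\pm1)=0$, and $H\ge0$ outside the convex hull of the atoms of $\sigma$. Between consecutive atoms, $H$ is convex.

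For a polynomial $q$ of degree at most $m-2$, the function $y\mapsto\int_{-1}^1q(z)(y-z)_+\,dz$ is a polynomial of degree at most $m$ on $[-1,1]$. Therefore $\int_{-1}^1qH=0$.

Suppose that $H>0$ on $[x,x']$. Then $-1<x<x'<1$. Let $\sigma$ have $k$ atoms, of which $k_0$ are endpoints. In each of the other $k-2$ closed intervals between consecutive atoms, write $\{H\le0\}=[a_j,b_j]$. If this set is empty, choose any $a_j=b_j$ in that interval. Then $q_0(z)=\prod_j(z-a_j)(z-b_j)$ satisfies $q_0H\ge0$ on $[-1,1]$, strictly on $(x,x')$.

If $-1$ is an atom, it is one of the $a_j$, and we divide $q_0$ by $1+z$. If $1$ is an atom, it is one of the $b_j$, and we divide by $1-z$. The resulting polynomial $q$ has degree $(2k-k_0)-4\le m-2$ and satisfies $\int qH>0$, a contradiction.

Thus $H(z)\le0$ for some $z\in[x,x']$. For this $z$,
$$T_\mu(t)\le tz+\int(y-z)_+\,d\mu\le tz+\int(y-z)_+\,d\sigma=\int_{[x',1]}y\,d\sigma.\qquad\square$$

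**Lemma 5 (Continuity).** *For interior $s$, the functions $t$ and $S$ are continuous on $(-1,1]$, and $t=1$ near $-1$.*

*Proof.* Let $\xi_n\in(-1,1)$ tend to $\xi\in[-1,1]$. Every subsequence has a further subsequence along which $\sigma_{\xi_n}$ has a fixed number of atoms, the same endpoint atoms, and convergent locations and masses. The limit belongs to $\mathcal M$, and its index is at most $m+2$.

The atoms other than $\xi_n$ contribute at most $m$ to the index. If the mass at $\xi_n$ tended to zero, or another atom also tended to $\xi$, the limit would have index at most $m$. This contradicts (F1). So the atom at $\xi_n$ keeps positive mass and stays separated from the others.

If $\xi\in(-1,1)$, the limit is $\sigma_\xi$ by (F2). If $\xi=1$, the index drops to $m+1$ and the limit is $\sigma_1$. In both cases separation gives $t(\xi_n)\to t(\xi)$ and $S(\xi_n)\to S(\xi)$. If $\xi=-1$, separation eventually leaves no atom to the left of $\xi_n$, so $t(\xi_n)=1$. $\square$

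*Proof of Theorem 1.* By Lemma 5, the ratio in (4) is continuous and is constant near $-1$, so its maximum exists. By (2), each ratio is at most $\mathcal E(\sigma_\xi)\le B_m$.

Conversely, take $\mu\in\mathcal M$ and $t\in[0,1]$. If $t\ge t(1)$, Lemma 5 gives $\xi$ with $t(\xi)=t$. Then $T_\mu(t)\le S(\xi)$, by Lemma 4 when $t<1$ and by equality of means when $t=1$. If $t<t(1)$, use $T_\mu(t)\le t$. The function $(c+(\kappa-1)t)/(1+(\kappa-1)t)$ increases in $t$, so it is at most the ratio in (4) at $\xi=1$.

Equation (2) now proves (4) and attainment. A law of index at most $m+2$ has at most $\lfloor m/2\rfloor+2$ atoms. $\square$

## B A separation lemma for both lower bounds

In the uniform model, $\Phi_\mu(z)=\int g_z\,d\mu$, where $g_z(y)=(y-z)+(\kappa-1)(y-z)_+$.

**Lemma 6 (Asymmetric approximation).** *Suppose $G^\circ(\mathcal V,\kappa)<\delta\le1/4$ and $|z|\le1/2$. Let $\mathcal S\subseteq[-1,1]$ be a compact set containing $\pm1$, and suppose the restrictions of the functions in $\mathcal V$ to $\mathcal S$ are continuous. Then there are $P\in\mathcal V$ and $\alpha\in[1/2,2]$ such that*
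$$\alpha g_{z+\delta}<P<g_z\quad\text{on }\mathcal S. \tag{7}$$
*Moreover, $g_z-P\le9\kappa\delta$ on $\mathcal S$, and $g_z-P\le9\delta$ on $\mathcal S\cap[-1,z]$.*

*Proof.* Let $\phi$ be a vector of basis functions of $\mathcal V$. Consider the compact convex hull of the points
$$(\phi(y),\,0,\,g_{z+\delta}(y)),\qquad(-\phi(y),\,g_z(y),\,0),\qquad y\in\mathcal S .$$
It misses the cone $\{0\}\times(-\infty,0]\times[0,\infty)$. Indeed, since $1\in\mathcal V$, a common point would give laws $\mu,\nu$ with equal summaries, $\mathcal E(\mu)\ge z+\delta$, and $\mathcal E(\nu)\le z$.

Strict separation gives $P\in\mathcal V$ and $\alpha,\alpha'\ge0$ with $\alpha g_{z+\delta}<P<\alpha'g_z$ on $\mathcal S$. Evaluation at $1$ shows $\alpha'>0$, so we normalize $\alpha'=1$. Evaluation at $\pm1$ then gives
$$1-2\delta\le\frac{1+z}{1+z+\delta}<\alpha<\frac{1-z}{1-z-\delta}\le1+4\delta .$$
Thus $g_z-P\le(g_z-g_{z+\delta})+4\delta|g_{z+\delta}|$. This is at most $\kappa\delta+8\kappa\delta$ everywhere, and at most $\delta+8\delta$ for $y\le z$. $\square$

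## C The moment gap: complete proof

### C.1 A random threshold

**Lemma 7.** *Let $\mu,\nu$ share their first $m\ge2$ moments, and put $z=\mathcal E(\nu)$. Let $W\in[-1,1]$ have a polynomial density of degree at most $m-2$. If $\kappa\,\mathbb E(z-W)_+\le\mathbb E(W-z)_+$, then $\mathcal E(\mu)\le\mathbb EW$.*

*Proof.* The function $y\mapsto\mathbb E(y-W)_+$ is a polynomial of degree at most $m$ on $[-1,1]$. Jensen's inequality and the slope bounds for $\Phi_\nu$ therefore give
$$\Phi_\mu(\mathbb EW)\le\mathbb E\Phi_\mu(W)=\mathbb E\Phi_\nu(W)\le\kappa\,\mathbb E(z-W)_+-\mathbb E(W-z)_+\le0.\qquad\square$$

### C.2 A one-sided kernel

**Lemma 8.** *For each $\epsilon>0$ there are $\tau,\Lambda>0$ with $\tau\le(2/\pi+\epsilon)\Lambda$ and a real function $F$ with the following properties. It is the Fourier transform of a bounded function supported in $[-\tau,\tau]$, and*
$$F(1)=1,\qquad|F(x)|\le\frac1x\quad(x\ge1),\qquad|F(x)|\le e^{-\Lambda}\min\Big\{1,\frac1{|x|}\Big\}\quad(x<0).$$

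*Proof.* For $\beta\ge1$, let $f$ be the entire solution of
$$f''+qf=0,\qquad q(x)=1-2\beta/x,\qquad f(0)=0,\quad f'(0)=1.$$
It is a multiple of the regular Coulomb wave function of order zero. We use two standard formulas (DLMF, §§33.2, 33.10, and 13.4):
$$\frac{f(x)}x=\frac{\sinh\pi\beta}{\pi\beta}\int_0^1e^{ix(2t-1)}\Big(\frac{1-t}t\Big)^{i\beta}dt,\qquad\limsup_{x\to+\infty}|f(x)|=\Big(\frac{e^{2\pi\beta}-1}{2\pi\beta}\Big)^{1/2}. \tag{8}$$

On $x<0$ we have $q>1$. The function $f'^2+qf^2$ has derivative $q'f^2\ge0$ and tends to $1$ at $0$. Hence $|f|,|f'|\le1$ there, so $|f(x)|\le\min\{1,|x|\}$.

On $(0,2\beta]$, both $f$ and $f'$ are positive. For fixed $d>0$, we have $q\ge d/(1+d)$ on $x\ge2\beta(1+d)$. Sturm comparison gives a positive zero of $f$ below $2\beta(1+d)+O_d(1)$. The first positive zero $\tau$ of $f'$ therefore satisfies $2\beta<\tau\le(2+o(1))\beta$ as $\beta\to\infty$.

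On $x\ge\tau$, the function $f^2+f'^2/q$ has derivative $-q'f'^2/q^2\le0$. So $|f(x)|\le f(\tau)$ there. By (8),
$$\Lambda:=\log(f(\tau)/\tau)\ge(\pi-o(1))\beta .$$
Take $\beta$ large and set $F(x)=f(\tau x)/(xf(\tau))$. $\square$

### C.3 The upper bound in (6)

Fix $\epsilon\in(0,1)$ and take $F,\tau,\Lambda$ from Lemma 8. In this subsection constants may depend on these choices, but not on $\mu,\nu,c,m,\kappa$. Let $N$ be the least even integer at least $(1+\epsilon)L/\Lambda$, and put $h=N\tau/(m-2)$. In the regime of (6), we have $N\to\infty$, $h\to0$, and
$$h\le(1+o(1))(1+\epsilon)(2/\pi+\epsilon)\,L/m. \tag{9}$$

Let $\mu,\nu$ share $m$ moments, and write $z=\mathcal E(\nu)=-\cos\varphi_0$ with $\varphi_0\in[0,\pi]$. If $1-z\le h$, then $\mathcal E(\mu)-z\le h$. We may therefore assume $1-z>h$, which gives $\pi-\varphi_0\ge\sqrt{2h}$.

**The threshold.** Put
$$w(x)=-\cos(\varphi_0+hx),\qquad\omega(x)=|\sin(\varphi_0+hx)|,\qquad Z=\int_{\mathbb R}\omega F^N .$$
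Let $X$ have density $\omega F^N/Z$, and let $W=w(X)$. At $y=-\cos\varphi$, the density of $W$ is proportional to
$$\sum_\pm\sum_{j\in\mathbb Z}F\big((\pm\varphi-\varphi_0+2\pi j)/h\big)^N .$$
The function $F(\cdot/h)^N$ has spectrum in $[-(m-2),m-2]$. By Poisson summation, the displayed sum is an even trigonometric polynomial of degree at most $m-2$. It is therefore a polynomial in $y$ of degree at most $m-2$.

**The main mass.** Put $\omega_0=\sin\varphi_0+h$. For small $h$ and $x\in[1/2,2]$, the angle $\varphi_0+hx$ lies in $[\omega_0/4,\pi-\omega_0/4]$. Hence $\omega\gtrsim\omega_0$ on $[1/2,2]$. Since $w'=h\omega$ on $[0,2]$, we also have $w-z\gtrsim h\omega_0$ on $[1,2]$.

The function $F$ is Lipschitz and $F(1)=1$, so $F^N\gtrsim1$ on $[1,1+1/N]$ for large $N$. Consequently
$$Z\gtrsim\omega_0/N,\qquad Z\,\mathbb E(W-z)_+\gtrsim h\omega_0^2/N. \tag{10}$$

**The tails.** For all $x$, we have $\omega(x)\le\omega_0(1+|x|)$ and $|w(x)-z|\le h\omega_0(1+|x|)^2$. Moreover, $w(x)<z$ requires $x<0$ or $x>2(\pi-\varphi_0)/h\ge h^{-1/2}$. Lemma 8 gives
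$$Z\,\mathbb E(z-W)_+\lesssim h\omega_0^2\big(e^{-N\Lambda}+h^{(N-4)/2}\big)\lesssim h\omega_0^2\,\kappa^{-1-\epsilon}$$
once $N\ge8$ and $h\le e^{-4\Lambda}$. Since $N\kappa^{-\epsilon}\to0$, comparison with (10) shows that the hypothesis of Lemma 7 eventually holds.

Integrating over $x<0$ and $x>1+\epsilon$ in the same way gives
$$\mathbb E|X|\le1+\epsilon+O\big(Ne^{-N\Lambda}+N(1+\epsilon)^{-N}\big)=1+\epsilon+o(1).$$
Because $W-z\le h|X|$, Lemma 7 yields $G_m\le(1+\epsilon+o(1))h$. Apply (9) and let $\epsilon\to0$. $\square$

### C.4 The lower bound in (6)

Fix $\epsilon\in(0,1)$ and put $\delta=2L/(\pi(1+4\epsilon)m)$, so $\delta\to0$. Suppose $G_m^\circ<\delta$. Apply Lemma 6 with $z=0$ and $\mathcal S=[-1,1]$.

By (7), $P(0)<0<P(\delta)$, so $P$ has a zero $z_0\in(0,\delta)$. Let $Q=P/(y-z_0)$, a polynomial of degree less than $m$. Put
$$a=-\epsilon\delta,\qquad y_*=(1+\epsilon)\delta,\qquad b=(1+2\epsilon)\delta,\qquad D=2(1+1/\epsilon).$$
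From (7), $|P(y)|\le2(|y|+\delta)$ for $y\le0$, and $\kappa(y-\delta)/2\le P(y)\le\kappa y$ for $y\ge\delta$. Hence
$$|Q|\le D\ \text{ on }[-1,a],\qquad|Q|\le D\kappa\ \text{ on }[b,1],\qquad Q(y_*)\ge\kappa/D. \tag{11}$$

We use a Bernstein–Walsh argument on $\Sigma=[-1,a]\cup[b,1]$. Let
$$k(\zeta)=\sqrt{\frac{\zeta-b}{(\zeta-a)(\zeta^2-1)}}$$
be the branch analytic off $\Sigma$ with $k(\zeta)\sim1/\zeta$ at infinity. It is positive on $(a,b)$ and has integrable, purely imaginary boundary values on $\Sigma$. Thus $U(\zeta)=\operatorname{Re}\int_b^\zeta k$ is single-valued, continuous on $\mathbb C$, and harmonic off $\Sigma$. It satisfies $U=\log|\zeta|+O(1)$ at infinity.

The function $U$ equals $0$ on $[b,1]$ and $-J$ on $[-1,a]$, where, for small $\delta$,
$$J=\int_a^b\sqrt{\frac{b-t}{(t-a)(1-t^2)}}\,dt\le\frac{\pi(1+3\epsilon)\delta}{2\sqrt{1-b^2}}\le\frac Lm .$$
Now $\log|Q|-mU$ is subharmonic off $\Sigma$ and tends to $-\infty$ at infinity. By (11), it is at most $L+\log D$ on $\Sigma$. The maximum principle at $y_*$ gives
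$$2\log D\ge-mU(y_*)\ge m\int_{y_*}^b\sqrt{\frac{b-t}{b-a}}\,dt=\frac{2\epsilon^{3/2}}{3\sqrt{1+3\epsilon}}\,m\delta .$$
The right side is a fixed positive multiple of $L$, so this fails for large $L$. Hence eventually $G_m^\circ\ge\delta$. Letting $\epsilon\to0$ completes (6). $\square$

### C.5 All parameter ranges

By (6), there are absolute constants $L_0\ge1$ and $\lambda_0\in(0,1)$ such that
$$L/(2m)\le G_m^\circ\le G_m\le L/m\qquad\text{when }L\ge L_0\text{ and }L/m\le\lambda_0 .$$
If $L\ge L_0$ and $L/m>\lambda_0$, put $m'=\lceil L/\lambda_0\rceil\ge m$. Then $2\ge G_m\ge G_m^\circ\ge G_{m'}^\circ\ge\lambda_0/4$.

For $L<L_0$ we use two classical results (DeVore & Lorentz, 1993). By Jackson's theorem, every $1$-Lipschitz function on $[-1,1]$ is uniformly within $O(1/m)$ of a polynomial of degree at most $m$. By Bernstein's theorem, the distance of $|y|$ from these polynomials is $\Omega(1/m)$.

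The first result and (3) give $G_m\lesssim(\kappa-1)/m$. Since $g_0-\frac{\kappa-1}2|y|$ is linear, the second result and Lemma 6 give $G_m^\circ\gtrsim(\kappa-1)/(\kappa m)$. Both bounds are of order $L/m$ when $L<L_0$. This proves (5). $\square$

## D Additive summaries: construction and lower bound

Put $\theta=\kappa/\sqrt m$ and $\lambda=\log(e+\theta)\ge1$. For $\kappa\le2$ we have $\gamma\asymp(\kappa-1)m^{-3/2}$. For $\kappa\ge2$,
$$\lambda\le3L,\qquad\gamma\asymp\frac{\theta}{e+\theta}\cdot\frac{\lambda}{mL}. \tag{12}$$

### D.1 An asymmetric approximation of the identity

**Lemma 9.** *Let $N\ge1$ be an integer and $\varrho\ge\max\{2,\sqrt N\}$. Put $\epsilon=\kappa^{-\varrho/(2N)}\varrho^{-1/2}$. There is a real $N\times N$ matrix $M$ of rank at most $4\varrho$ with*
$$M_{jj}=1,\qquad|M_{jk}|\le\epsilon\quad(k<j),\qquad|M_{jk}|\le\kappa\epsilon\quad(k>j).$$

*Proof.* Choose a prime $r\in(\varrho,2\varrho]$; it is odd. If $r\ge N$, use the identity. Otherwise $K=\lceil N/r\rceil\le\min\{r,2N/r\}$. Write each index $0\le j<N$ as $j=a_jr+b_j$ with $0\le b_j<r$, and set
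$$v_j=r^{-1/2}\big(e^{2\pi i(a_jt^2+b_jt)/r}\big)_{t=0}^{r-1}.$$
These are vectors from the standard mutually unbiased bases (Wootters & Fields, 1989). Vectors with equal $a_j$ are orthonormal. If $a_j\ne a_k$, the quadratic Gauss sum gives $|\langle v_j,v_k\rangle|=r^{-1/2}$.

Take $M_{jk}=\kappa^{(a_k-a_j)/K}\operatorname{Re}\langle v_j,v_k\rangle$. This matrix has rank at most $2r$. Its entries are bounded by $\kappa^{-1/K}r^{-1/2}\le\epsilon$ below the diagonal and by $\kappa^{1-1/K}r^{-1/2}\le\kappa\epsilon$ above it. $\square$

### D.2 The upper bound in Theorem 3

It suffices to use $O(m)$ features. Dividing $m$ by a constant changes $\gamma$ by at most a constant factor. For bounded $m$, the trivial estimate $G\le2\min\{1,\kappa-1\}$ is already of order $\gamma$.

**Large ratios.** Suppose $\kappa\ge\max\{2,m\}$. Retain the hinges at the interior points of the grid of spacing $2/(m+1)$. Compatible laws then have equal values of $\Phi$ on the grid, so their roots lie in a common closed cell. Thus $G\le2/(m+1)\lesssim\gamma$.

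**Intermediate ratios: choosing the ranks.** Suppose $2\le\kappa\le m$. Put $N_0=mL/\lambda$, so $m/3\le N_0\le m^{3/2}$. Let $n$ be the largest of $1,2,4,\dots$ with
$$n\le c_0N_0(e+\theta)/\theta,$$
where the absolute constant $c_0\le1/2$ is fixed below. If there is no such $n$, then $\gamma\gtrsim1$ and we are done. Otherwise $h:=2/n\asymp\gamma$ by (12). Also $n\le c_0mL(1+e\sqrt m/\kappa)\le m^{3/2}$, since $L\le\sqrt m$ and $eL\le\kappa$.

For each power of two $N<n$, set
$$\varrho_N=2m\min\{(N/N_0)^{1/2},\,(N_0/N)^{1/4}\}.$$
If $N\le N_0$, then $\varrho_N\ge2\sqrt N$. If $N>N_0$, then $\varrho_N\ge\frac32m^{7/8}\ge\max\{2,\sqrt N\}$. So Lemma 9 supplies a matrix $M^{(N)}$ with error parameter $\epsilon_N$. The ranks sum to $O(m)$.

For $N\le N_0$, put $x=\sqrt{N_0/N}\ge1$. Then
$$\frac{\epsilon_N}N\le\frac{x^{5/2}e^{-\lambda x}}{N_0\sqrt m}\le\frac{e^{-\lambda}}{N_0\sqrt m}\,x^{5/2}e^{1-x}.$$
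For $N>N_0$, we have $\epsilon_N/N\le(N_0/N)^{7/8}/(N_0\sqrt m)$. Such levels occur only if $n>N_0$, which forces $\theta<e$ and hence $e^{-\lambda}>1/(2e)$. Summing over levels gives
$$\Omega:=\sum_N\frac{\epsilon_N}{2N}\le\frac C{(e+\theta)N_0\sqrt m}\le\frac{Cc_0}{\kappa n},$$
with $C$ independent of $c_0$. Fix $c_0$ so that $\Omega\le h/\kappa$.

**Intermediate ratios: the features.** At level $N$, divide $[-1,1]$ into $N$ equal cells, numbered from the left. Let $\psi_{N,j}$ be the symmetric hat of height one supported on cell $j$. Let $\mathcal V$ be spanned by $1$, $y$, and the functions
$$\widetilde\psi_{N,j}=\sum_kM^{(N)}_{jk}\psi_{N,k}.$$
Its dimension is $O(m)$.

Let $z$ be a point of the grid of spacing $h$. Expand $(y-z)_+$ as an affine function plus a combination of the hats $\psi_{N,j}$. Each coefficient is the value at the midpoint of the cell minus the average of the endpoint values. At level $N$ it therefore vanishes unless $z$ is inside the cell, and its absolute value is at most $1/(2N)$.

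Replace each $\psi_{N,j}$ by $\widetilde\psi_{N,j}$ to obtain $P_z\in\mathcal V$. The difference $\widetilde\psi_{N,j}-\psi_{N,j}$ vanishes on cell $j$. It is bounded by $\epsilon_N$ to the left of that cell and by $\kappa\epsilon_N$ to the right. Hence $|P_z(y)-(y-z)_+|$ is at most $h/\kappa$ for $y\le z$, and at most $h$ everywhere. It follows that
$$(y-z-h)_+-h/\kappa\ \le\ P_z(y)\ \le\ (y-z+h)_++h/\kappa$$
at all grid points. By piecewise linearity, this holds on $[-1,1]$. For laws $\mu,\nu$ with equal summaries, integration gives
$$\Phi_\mu(z+h)\ \le\ c-z+(\kappa-1)\int P_z\,d\mu\ \le\ \Phi_\nu(z-h).$$

If $\mathcal E(\nu)\le1-h$, choose a grid point $z$ with $\mathcal E(\nu)\le z-h<\mathcal E(\nu)+h$. Then $\mathcal E(\mu)\le z+h\le\mathcal E(\nu)+3h$. Otherwise $\mathcal E(\mu)\le1<\mathcal E(\nu)+h$. Thus $G\le3h\lesssim\gamma$.

**Small ratios.** For $\kappa<2$ and large $m$, use the features built for $\kappa=2$. They approximate every hinge uniformly within $2h\lesssim m^{-3/2}$. Equation (3) gives $G\lesssim(\kappa-1)m^{-3/2}$. $\square$

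### D.3 The lower bound in Theorem 3

Rank bounds for symmetric tolerances around the identity are classical (Alon, 2009). The argument below uses the smaller tolerance on one side of the diagonal.

Fix $\mathcal V$. Since $\gamma\lesssim1$, we may assume $G^\circ<1/4$. Take any $\delta\in(G^\circ,1/4]$. Put
$$K=1+\lceil L/\lambda\rceil\ge2,\qquad N=Km,\qquad z_j=-\tfrac12+\tfrac jN\quad(0\le j\le N+1).$$
Apply Lemma 6 on the finite set $\mathcal S=\{z_j\}\cup\{\pm1\}$, where continuity is automatic. For $1\le j\le N$, let $P_j$ be the function obtained for $z=z_j$. Define
$$M_{jk}=\frac N{\kappa-1}\big(P_j(z_{k-1})-2P_j(z_k)+P_j(z_{k+1})\big),\qquad1\le j,k\le N .$$
Second differences annihilate $1$ and $y$, so $M$ has rank at most $m$. Replacing $P_j$ by $g_{z_j}$ would give the identity. With $\epsilon=18\kappa N\delta/(\kappa-1)$, Lemma 6 therefore yields
$$|M_{jk}-1_{j=k}|\le\epsilon,\qquad|M_{jk}|\le\epsilon/\kappa\quad(k<j).$$

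Suppose first that $\epsilon\le1/2$. The matrix with entries $e^{(k-j)/m}M_{jk}$ is similar to $M$. Write it as $A_++A_-$, where $A_+$ is upper triangular and $A_-$ is strictly lower triangular. Then $|\det A_+|\ge2^{-N}$. With $\rho=m\epsilon^2/\kappa^2$, geometric sums give the Frobenius bounds
$$\|A_-\|_F^2\le N\rho/2\le(N-m)\rho,\qquad\|A_+\|_F^2\le N(3+\kappa^2e^{2K}\rho).$$

Choose an orthonormal basis with $N-m$ vectors in the kernel of $A_++A_-$. On these vectors $A_+=-A_-$. Hadamard's inequality and the arithmetic–geometric mean inequality give
$$4^{-N}\le\Big(\frac{\|A_+\|_F^2}m\Big)^m\Big(\frac{\|A_-\|_F^2}{N-m}\Big)^{N-m}.$$
Taking $m$th roots, we obtain $4^{-K}\le K(3+\kappa^2e^{2K}\rho)\rho^{K-1}$. So either $\rho\ge1$ or
$$\rho^{K-1}\ge\frac{1}{4K(4e^2)^K\kappa^{2}} .$$
In both cases, by the choice of $K$,
$$\sqrt\rho\gtrsim\kappa^{-1/(K-1)}\ge e^{-\lambda}=\frac1{e+\theta}.$$

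Hence $\epsilon=\theta\sqrt\rho\gtrsim\theta/(e+\theta)$. This conclusion also holds when $\epsilon>1/2$. Letting $\delta$ decrease to $G^\circ$ gives
$$G^\circ(\mathcal V,\kappa)\gtrsim\frac{\kappa-1}{\kappa}\cdot\frac1{Km}\cdot\frac\theta{e+\theta}.$$
If $\kappa<2$, then $K=2$ and the right side is of order $(\kappa-1)m^{-3/2}$. If $\kappa\ge2$, then $K\le7L/\lambda$, and (12) shows that the right side is $\gtrsim\gamma$. This completes the proof of Theorem 3. $\square$
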